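# THE EXACT COST OF SEQUENTIALLY ESTIMATING A VERY SMOOTH FAULT LINE WHOSE JUMP VARIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jump across a fault line usually varies along it, so some parts of the line are cheaper to measure than others. We determine how far sequential design can exploit this. The fault is the graph of a function in a known reproducing kernel Hilbert space whose widths decay at least stretched-exponentially. The response distributions on its two sides are unknown and are Hölder continuous in total variation. We prove that the local minimax uniform error after $n$ observations equals the value of a deterministic kriging design problem, in which information is priced at the reciprocal of the local Shannon capacity. The equality holds up to a factor $\exp\{(\log n)^6\}$ and an arbitrarily small change in the capacities. For jumps that vanish nowhere, we then find the logarithm of the error to first order for linear parametric families and for a scale of infinitely smooth planar curves. For Gevrey curves the cost is governed by the average price along the fault, and for entire curves by the lowest price. For analytic curves it is the solution of an extremal problem of potential theory.

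*Key words and phrases.* Active learning, analytic boundary, balayage, channel capacity, fault line, kriging, sequential design.

## 1. Introduction

Suppose a response surface has a jump along the curve $y=\psi(x)$ and may be observed, with noise, at $n$ points chosen one after another. Hall and Molchanov (2003) showed that sequential choice brings large savings. They treated curves with $k$ derivatives and remarked that a parametric form would allow faster rates. In their model the jump is an unknown function of position, but their rates do not reflect its size. Two questions remain. How many observations does a given accuracy cost? And where should they be taken, if the fault is pronounced in some places and faint in others?

We answer both questions for very smooth faults. The distributions on the two sides of the fault at abscissa $x$ form a channel with binary input, of Shannon capacity $c(x)$ nats. A search along the transect at $x$ can shrink the uncertainty about $\psi(x)$ by a factor $e$ for about $1/c(x)$ observations. Smoothness carries what is learned to other transects. It may therefore pay to measure the pronounced parts of the fault far more accurately than is required there, and to extrapolate.

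Our main result is that nothing does essentially better than the best deterministic schedule of such searches. A single procedure attains this bound without knowing the jump, the background surface or the error distribution. No moments of the errors are needed, and the result holds in every dimension.

For a jump that vanishes nowhere we evaluate the bound. Let the required uniform error be $e^{-\ell}$. A polynomial fault with $p$ coefficients costs $p\ell/\max c$ observations, to first order. For a curve on $[0,1]$ whose Fourier transform decays like $\exp(-a|\omega|^\alpha)$, the cost is, to first order,

$$
\frac{\alpha\,\ell^{1+1/\alpha}}{\pi(1+\alpha)a^{1/\alpha}}\int_0^1\frac{dx}{c(x)}\quad(\alpha<1),\qquad
\kappa\,\ell^2\quad(\alpha=1),\qquad
\frac{\ell^2}{2(1-1/\alpha)\log\ell}\cdot\frac1{\max c}\quad(\alpha>1).
$$

Thus, below analyticity, each stretch of the fault must be paid for at its own price. Above it, essentially all the work can be done where the capacity is greatest. In the analytic case $\kappa$ is a minimal sum of Green energies over the level sets of $c$; see (4.1). It stays bounded however faint the jump becomes outside a fixed interval. Our bounds ignore polynomial factors in the error, so they say nothing new about curves with finitely many derivatives.

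On the line, search at the capacity rate goes back to Horstein (1963) and Burnashev and Zigangirov (1974); see also Shayevitz and Feder (2011). Recent work on locating a jump includes Lazzaro and Pike-Burke (2025) and Yu, Banerjee and Ritov (2025). Sequential rates for boundaries of finite smoothness were obtained by Korostelev (1999), Kim and Korostelev (2000), Castro and Nowak (2008) and Locatelli, Carpentier and Kpotufe (2018). The closest earlier work is that of Golubev and Levit (2003), on sequential recovery of analytic periodic edges in binary images.

Unequal prices have been studied in other settings. Guillory and Bilmes (2009) gave approximation algorithms for active learning with costs. Tsiligkaridis, Sadler and Hero (2014) considered respondents of unequal reliability, each of whom can be asked any question. In our problem, where a question is asked determines both its price and what it can reveal, so a bound on total information is not sharp. The main new step is a lower bound on the information that must be obtained *outside* each level set of $c$, valid however the procedure alternates between cheap and expensive sites.

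## 2. One-dimensional problem

**2.1. Capacity.** The capacity of a pair of distributions $P_0,P_1$ is

$$
C(P_0,P_1)=\max_{0\le u\le1}\{(1-u)\,\mathrm{KL}(P_0\|q_u)+u\,\mathrm{KL}(P_1\|q_u)\},\qquad q_u=(1-u)P_0+uP_1 .
$$

We use the following standard facts; see Gallager (1968) for background.

- At a maximizing $u$, both divergences equal $C$. Hence $\mathrm{KL}(P_0\|P_1)$ and $\mathrm{KL}(P_1\|P_0)$ are at least $C$.
- $C$ is uniformly continuous in total variation, with a modulus that does not depend on the sample space. It is at most $\log2$ times the total variation distance between $P_0$ and $P_1$.
- If responses are grouped by nested finite partitions generating the Borel sets, the grouped capacities increase to $C$.

**2.2. Search along a transect.** Let $\theta$ lie in an interval $\mathcal J$. Suppose an observation at $y$ has distribution close to $\hat P_1$ if $y\le\theta$, and close to $\hat P_0$ otherwise. Here $\hat P_0,\hat P_1$ are strictly positive distributions on a finite set. Let $u$ attain their capacity and put $a_s=\hat P_s/q_u$, so that $(1-u)a_0+ua_1=1$.

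A *search of length $k$* has two phases. The first is Horstein's scheme. Start with the uniform density on $\mathcal J$. Observe a response $Y$ at the point $y$ that has mass $u$ to its right. Multiply the density by $a_1(Y)$ on $[y,\infty)$ and by $a_0(Y)$ elsewhere, which gives another probability density. Do this $k$ times.

The $k$ design points cut $\mathcal J$ into at most $k+1$ cells. The second phase finds the cell containing $\theta$ by bisection among these points. Each comparison uses $\lceil(\log n)^3\rceil$ new observations and is decided by the sign of $\sum\log\{a_1(Y)/a_0(Y)\}$. The output is any point of the selected cell. A similar reduction to a short list was used by Ben-Or and Hassidim (2008).

## 3. Spatial problem

**3.1. Model.** Let $\mathcal X=[0,1]^d$ and $\mathcal Z=\mathcal X\times[-2,2]$. Given the past, an observation at $z=(x,y)\in\mathcal Z$ is a real random variable with distribution $P_1^z$ if $y\le\psi(x)$, and $P_0^z$ otherwise. A *procedure* chooses at most $n$ points sequentially, possibly with randomization, and returns an estimator $\hat\psi$. The model of Hall and Molchanov is the case

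$$
Y=g_1(z)+g_2(z)\,1\{y\le\psi(x)\}+\text{error}. \tag{3.1}
$$

Put $C(z)=C(P_0^z,P_1^z)$ and $c_\psi(x)=C(x,\psi(x))$. We suppose that $\psi$ lies in a Hilbert space $\mathcal H$ of functions on $\mathcal X$, with norm $\|\cdot\|$ and reproducing kernel $K$. Write $k_x=K(\cdot,x)$.

**3.2. A deterministic design problem.** A *plan* is a finite sequence of nodes $x_i\in\mathcal X$ with tolerances $\tau_i>0$. For a set $S$ of its indices, define the kriging standard deviation $\sigma_S$ by

$$
\sigma_S(x)^2=\min_{(\lambda_i)}\Big\{\Big\|k_x-\sum_{i\in S}\lambda_ik_{x_i}\Big\|^2+\sum_{i\in S}\lambda_i^2\tau_i^2\Big\}. \tag{3.2}
$$

Put

$$
\sigma_i=\sigma_{\{1,\dots,i-1\}}(x_i),\qquad \iota_i=\tfrac12\log(1+\sigma_i^2/\tau_i^2).
$$

Thus $\iota_i$ is the information gained by measuring $\psi(x_i)$ to within $\tau_i$. The *error* of the plan is $\max_x\sigma_S(x)$, with $S$ the set of all indices. Its *cost* relative to a function $c$ is $\sum_i\iota_i/c(x_i)$, nodes with $c(x_i)\le0$ being forbidden. Define

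$$
\delta_n(c)=\inf\{\text{error of a plan with at most $n$ nodes and cost at most $n$}\}. \tag{3.3}
$$

This is nonincreasing in $c$.

**3.3. The procedure.** Put $\eta_n=(\log n)^{-1/2}$, $M=\exp\{(\log n)^5\}$ and $L=(1+nM^2)^{1/2}$. Group responses by a partition of the line into at most $\log n$ intervals. These partitions are nested in $n$ and generate the Borel sets.

*Pilot.* Take $\lceil n^{1/4}\rceil$ observations at each point of a regular grid of about $n^{1/2}$ points in $\mathcal Z$. Mix each grouped empirical distribution with the uniform distribution on the groups, giving the latter weight $1/\log n$. On each vertical grid line, select the two adjacent points whose distributions have the largest capacity. Call that capacity $\hat c$, the lower distribution $\hat P_1$, the upper one $\hat P_0$, and the lower ordinate $\tilde\psi$. Extend these quantities to $\mathcal X$ by using the nearest grid line. Let $\check c$ be $\hat c-3\eta_n$, rounded down to a multiple of $\eta_n$.

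*Planning.* Choose a plan admitted in the definition of $\delta_n(\check c)$, with error at most $2\delta_n(\check c)$. Order its nodes by decreasing $\check c$, and let level $j$ consist of the nodes having the $j$th largest value. Multiply the tolerances in level $j$ by $L^{j-1}$. Then go through the nodes in order. Keep a node only if its kriging standard deviation, given the nodes already kept, exceeds $M$ times its new tolerance. We call the result the *thinned plan*.

*Measurement.* At the $i$th node of the thinned plan, predict $\psi(x_i)$ from the earlier outputs, using the optimal weights in (3.2). Let $\mathcal J$ consist of the points that are within $n\sigma_i$ of this prediction and within $\exp\{-(\log n)^{1/2}\}$ of $\tilde\psi(x_i)$. Run a search on $\mathcal J$ of length

$$
\big\lceil \log(2n\sigma_i/\tau_i)\big/\{\hat c(x_i)-2\eta_n\}\big\rceil. \tag{3.4}
$$

Finally, let $\hat\psi(x)$ be the prediction from all the outputs. If a step is undefined or would exceed the budget, stop and return zero.

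The procedure uses only $n$ and $K$. We make no claim about the computational cost of the planning step.

## 4. Theoretical properties

We assume that the following conditions hold for some constants $B,\beta>0$, which need not be known.

**(C₁)** For $s=0,1$, the total variation distance between $P_s^z$ and $P_s^{z'}$ is at most $B|z-z'|^\beta$.

**(C₂)** We have $B^{-1}\le K(x,x)\le1$ and $\|k_x-k_{x'}\|\le B|x-x'|^\beta$. For each $D$ there is a closed subspace of $\mathcal H$, of codimension at most $D$, on which $\|h\|_\infty\le B\exp(-D^\beta)\|h\|$.

Condition (C₁) holds in (3.1) if $g_1,g_2$ are Lipschitz and the errors have a density of bounded variation, such as the Normal, Cauchy or uniform. It also covers binary labels with Hölder continuous error probabilities.

**THEOREM 4.1.** *Assume* (C₁) *and* (C₂), *and let $\varepsilon,R,A>0$. The procedure of Section 3.3 satisfies*

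$$
P_\psi\Big[\|\hat\psi-\psi\|_\infty\le e^{(\log n)^6}\,\delta_n(c_\psi-\varepsilon)\Big]=1-O(n^{-A}),
$$

*uniformly over $\psi$ with $\|\psi\|\le R$ and $\|\psi\|_\infty\le1$.*

**THEOREM 4.2.** *Assume* (C₁) *and* (C₂). *Let $\psi_0\in\mathcal H$ satisfy $\|\psi_0\|_\infty<1$, and let $\varepsilon,r>0$. For every sequence of procedures, even one that uses $\psi_0$ and all the distributions $P_s^z$,*

$$
\inf_{\|\psi-\psi_0\|\le r}P_\psi\Big[\|\hat\psi-\psi\|_\infty\le e^{-(\log n)^2}\,\delta_n(c_{\psi_0}+\varepsilon)\Big]\to0 .
$$

Neither theorem requires the jump to be bounded away from zero. To evaluate $\delta_n(c)$, suppose from now on that $c$ is continuous and positive. Put

$$
w=1/c,\qquad A_t=\{x\in\mathcal X:w(x)\le t\},\qquad \ell_n(c)=-\log\delta_n(c).
$$

For $d=1$ and $a,\alpha>0$, let $\mathcal H_{a,\alpha}$ be the space whose kernel is the stationary correlation function with spectral density proportional to $\operatorname{sech}(2a|\omega|^\alpha)$. It consists of the restrictions to $[0,1]$ of the real functions $h$ with $\int|\mathcal Fh(\omega)|^2\exp(2a|\omega|^\alpha)\,d\omega<\infty$, where $\mathcal F$ is the Fourier transform. These spaces satisfy (C₂); see Section 5.4. The case $\alpha=1$ is the Hardy space of the strip $|\operatorname{Im}x|<a$.

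On the real axis, the Green function of this strip is $G(x)=-\log|\tanh(\pi x/4a)|$. Write $G\mu=G*\mu$ for the potential of a measure $\mu$, and

$$
\mathcal E(\mu)=\int G\mu\,d\mu=\frac12\int|\mathcal F\mu(\omega)|^2\,\frac{\tanh a\omega}{\omega}\,d\omega
$$

for its energy. Let $\mathcal M(A)$ be the set of nonnegative measures of finite energy supported by $A$, including zero. Define

$$
\Delta(\mu,A)=\inf_{\nu\in\mathcal M(A)}\mathcal E(\mu-\nu),\qquad
\kappa=\frac12\inf_\mu\int_0^\infty\Delta(\mu,A_t)\,dt. \tag{4.1}
$$

The last infimum is over *admissible* $\mu$, meaning that $\mu\in\mathcal M(\mathcal X)$ and $G\mu\ge1$ almost everywhere on $\mathcal X$. The measure $\nu$ nearest to $\mu$ is its balayage onto $A$.

**THEOREM 4.3.** *Let $c$ be continuous and positive. As $n\to\infty$, the following hold.*

(a) *If $\mathcal H$ satisfies* (C₂) *and has finite dimension $p$, then $\ell_n(c)\sim n/W$. Here $W$ is the infimum of $\sum_{i=1}^pw(x_i)$ over sets of $p$ points whose values determine every element of $\mathcal H$.*

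(b) *If $\mathcal H=\mathcal H_{a,\alpha}$ with $\alpha<1$, then $\ell_n(c)\sim\{\pi(1+1/\alpha)a^{1/\alpha}n/\int_0^1w\}^{\alpha/(1+\alpha)}$.*

(c) *If $\mathcal H=\mathcal H_{a,1}$, then $\ell_n(c)\sim(n/\kappa)^{1/2}$.*

(d) *If $\mathcal H=\mathcal H_{a,\alpha}$ with $\alpha>1$, then $\ell_n(c)\sim\{(1-1/\alpha)(\max c)\,n\log n\}^{1/2}$.*

Each expression is monotone and homogeneous in $c$, and so is continuous under uniform perturbations of $c$. Each also grows faster than $(\log n)^6$. The three theorems therefore give the following.

**COROLLARY 4.4.** *Assume* (C₁), *and let $\mathcal H$ be one of the spaces in Theorem 4.3. Let $\psi_0\in\mathcal H$ satisfy $\|\psi_0\|_\infty<1$ and $\min c_{\psi_0}>0$, and put $\ell_n=\ell_n(c_{\psi_0})$. For every $\varepsilon>0$, the procedure of Section 3.3 has error at most $e^{-(1-\varepsilon)\ell_n}$ with probability tending to one, uniformly on some ball about $\psi_0$. For every procedure and every ball about $\psi_0$, the infimum over the ball of the probability of error at most $e^{-(1+\varepsilon)\ell_n}$ tends to zero.*

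The proof of (c) also describes the design. To reach error $e^{-\ell}$, take a smooth, nearly optimal $\mu$ in (4.1). Measure the curve at $x$ to within $\exp\{-\ell\,G\mu(x)\}$, visiting sites in order of decreasing capacity.

Our last result gives information about $\kappa$. Let $\mu_A$ be the Green equilibrium measure of a compact set $A$, normalized so that $G\mu_A=1$ quasi-everywhere on $A$. Its mass is the Green capacity $\operatorname{cap}A$. The measure $\mu_{\mathcal X}$ has a positive density, and its potential equals 1 throughout $\mathcal X$; see Saff and Totik (1997).

**PROPOSITION 4.5.** *Let $w$ be continuous and positive on $[0,1]$, with minimum $w_-$ and maximum $w_+$. Then*

$$
\tfrac12w_-\operatorname{cap}\mathcal X\ \le\ \kappa\ \le\ \tfrac12\int_0^{w_+}(\operatorname{cap}\mathcal X-\operatorname{cap}A_t)\,dt. \tag{4.2}
$$

*The first inequality is strict unless $w$ is constant. The second is an equality if $\int_0^{w_+}\mu_{A_t}\,dt\le w_+\mu_{\mathcal X}$ as measures.*

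The right side of (4.2) corresponds to using the same tolerance everywhere. It diverges if $w$ is made large on some interval. However, a sufficiently large multiple of Lebesgue measure on any interval $A$ is admissible. Hence $\kappa\le B_A\max_Aw$, where $B_A$ depends only on $A$ and $a$. Measuring a pronounced stretch with excess accuracy can therefore save an arbitrarily large factor.

## 5. Proofs

**5.1. Preliminaries.** The letter $B$ now denotes a generic constant. For a plan and an index set $S$, put

$$
\Pi_S=\mathrm{Id}+\sum_{i\in S}\tau_i^{-2}k_{x_i}\otimes k_{x_i},\qquad I(S)=\tfrac12\log\det\Pi_S .
$$

We omit $S$ when it contains all indices. The usual kriging identities are

$$
\sigma_S(x)^2=\langle k_x,\Pi_S^{-1}k_x\rangle=\sup_{h\ne0}\frac{h(x)^2}{\langle h,\Pi_Sh\rangle}. \tag{5.1}
$$

Let $T$ be disjoint from $S$, and let $\Sigma$ be the matrix with entries $\langle k_{x_i},\Pi_S^{-1}k_{x_j}\rangle$, $i,j\in T$. Expansion in principal minors gives

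$$
e^{2\{I(S\cup T)-I(S)\}}=\det\big\{\mathrm{Id}+(\Sigma_{ij}/\tau_i\tau_j)\big\}=\sum_{U\subset T}\det\Sigma_U\prod_{i\in U}\tau_i^{-2}. \tag{5.2}
$$

In particular, the $\iota_i$ are the successive increments of $I$. The matrix $\Sigma$ is the posterior covariance of a Gaussian process with covariance $K$, observed at the nodes of $S$ with independent $N(0,\tau_i^2)$ errors.

The first lemma is an instance of the greedy principle of Edmonds (1970).

**LEMMA 5.1.** *Let $S_t=\{i:1/c(x_i)\le t\}$. The cost of a plan is at least $\int_0^\infty\{I-I(S_t)\}\,dt$, with equality if its nodes are ordered by decreasing $c$.*

*Proof.* The cost equals $\int_0^\infty(I-\sum_{i\in S_t}\iota_i)\,dt$. Deleting the nodes outside $S_t$ can only increase the remaining $\sigma_i$, so $\sum_{i\in S_t}\iota_i\le I(S_t)$. Equality holds when $S_t$ is an initial segment. ∎

**LEMMA 5.2.** *Suppose a plan with at most $n$ nodes and $J$ levels is thinned as in Section 3.3. Its cost does not increase, and its error increases by a factor of at most $L^J$.*

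*Proof.* Ordering does not increase the cost, by Lemma 5.1. Let $\Pi_j=\Pi_{j-1}+V_j$ and $\Pi_j'$ be the operators of the original and thinned plans after level $j$. By (5.1), a dropped node would have contributed an operator no larger than $M^2\Pi_j'$. Hence

$$
\Pi_j'\ \preceq\ \Pi_{j-1}'+L^{-2(j-1)}V_j\ \preceq\ L^2\Pi_j' .
$$

By induction, the second inequality gives $\Pi_j'\succeq L^{-2j}\Pi_j$, which proves the claim about the error. The first inequality then bounds the information gained in level $j$ by

$$
\tfrac12\log\det\{\mathrm{Id}+L^{-2(j-1)}V_j^{1/2}(\Pi'_{j-1})^{-1}V_j^{1/2}\}\le\tfrac12\log\det\{\mathrm{Id}+V_j^{1/2}\Pi_{j-1}^{-1}V_j^{1/2}\}.
$$

The right side is the original gain. ∎

Part (ii) of the next lemma is a familiar type of bound on information gain; compare Srinivas, Krause, Kakade and Seeger (2010).

**LEMMA 5.3.** (i) *Let a plan have error at most $e^{-\ell}$, and let $h_1,\dots,h_k\in\mathcal H$ vanish at the nodes of $S$. Suppose their Gram matrix $\Gamma$ in $L^2(\nu)$ is nonsingular, where $\nu$ is a measure on $\mathcal X$ of mass at most 1. Then*

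$$
I-I(S)\ge k\ell+\tfrac12\log\det\Gamma-\sum_j\log\|h_j\|.
$$

(ii) *Let a plan have $m$ nodes, all with tolerance $\tau$. Suppose that for each $j\ge0$ there is a closed subspace of codimension at most $j$ on which $\max_i|h(x_i)|\le\rho_j\|h\|$. Then $I\le\frac12\sum_{j\ge0}\log(1+m\rho_j^2/\tau^2)$.*

*Proof.* (i) The operator $\Pi_S^{-1/2}\Pi\,\Pi_S^{-1/2}$ is at least $\mathrm{Id}$, so its determinant is at least that of its compression to the span of the $h_j$. Since $\Pi_Sh_j=h_j$, the latter equals $\det\langle h_i,\Pi h_j\rangle/\det\langle h_i,h_j\rangle$. By (5.1), $\langle h,\Pi h\rangle\ge e^{2\ell}\int h^2d\nu$, which bounds the numerator. Hadamard's inequality bounds the denominator.

(ii) By the Courant–Fischer theorem, the $(j+1)$st eigenvalue of $\Pi-\mathrm{Id}$ is at most $m\rho_j^2/\tau^2$. ∎

Finally, (5.1) gives $\sigma(x)^2\ge K(x,x)e^{-2I}$. Therefore

$$
\delta_n(c)\ge B^{-1}e^{-n}\qquad\text{whenever }c\le1. \tag{5.3}
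$$

**5.2. Proof of Theorem 4.1.** Call an event negligible if its probability is $O(n^{-A})$ for every $A$, uniformly in $\psi$.

*Budget.* By Lemma 5.2, the thinned plan has $\check c$-cost at most $n$. Since $\check c<1$ and each $\iota_i\ge\log M$, it has at most $n/(\log n)^5$ nodes. At each node $\hat c-2\eta_n\ge\check c+\eta_n\ge(1+\eta_n)\check c$. So the two phases of the $i$th search use at most

$$
\frac{\iota_i}{(1+\eta_n)\check c(x_i)}+O\{(\log n)^4\}
$$

observations. Including the pilot, the total is at most $n/(1+\eta_n)+O(n/\log n)$. This is less than $n$ for large $n$.

*Pilot.* By Hoeffding's inequality, outside a negligible event all empirical group frequencies are within $n^{-1/10}$ of their means. By (C₁), two adjacent points on the same side of the fault then have estimated capacity less than $\eta_n$. Thus, wherever $\check c>0$, the selected pair straddles the fault.

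The grouped capacities are continuous in $z$ and increase to the continuous function $C(z)$. By Dini's theorem they converge uniformly. The straddling pair therefore has estimated capacity $c_\psi+o(1)$, uniformly. For large $n$ this gives $\check c\ge c_\psi-\varepsilon$, and hence $\delta_n(\check c)\le\delta_n(c_\psi-\varepsilon)$.

*Searches.* Suppose each earlier output is within its tolerance of the truth. By (3.2) and the Cauchy–Schwarz inequality, a prediction from these outputs has error at most

$$
(R^2+n)^{1/2}\sigma_S(x)\le n\,\sigma_S(x). \tag{5.4}
$$

By (C₂), $|\tilde\psi(x_i)-\psi(x_i)|$ is bounded by a negative power of $n$. Hence $\theta=\psi(x_i)$ lies in $\mathcal J$.

At every point of $\mathcal J$, the true grouped distribution is within $O(1/\log n)$ in total variation of $\hat P_s$, where $s$ is the true side. All values of $\hat P_0,\hat P_1$ are at least $(\log n)^{-2}$, so $|\log a_s|\le2\log\log n$. The conditional mean of $\log a_s(Y)$ is therefore at least $\hat c-\eta_n$.

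The length $k$ in (3.4) is at least $(\log n)^5$. By the Azuma–Hoeffding inequality, outside a negligible event the final density at $\theta$ is at least

$$
|\mathcal J|^{-1}e^{k(\hat c-2\eta_n)}\ge1/\tau_i .
$$

The density is constant on each cell and integrates to 1. The cell containing $\theta$ thus has length at most $\tau_i$.

In the second phase, the mean of $\log(a_1/a_0)(Y)$ has the correct sign and has absolute value at least $\hat c-\eta_n\ge\eta_n$. By Hoeffding's inequality, a wrong comparison is negligible.

There are at most $n$ searches and comparisons, so outside a negligible event every output is within its tolerance. By (5.4) and Lemma 5.2, the final error is at most $2nL^J\delta_n(\check c)$, with $J\le1/\eta_n$. Since $2nL^J\le\exp\{(\log n)^6\}$ for large $n$, the theorem follows. ∎

**5.3. Proof of Theorem 4.2.** We extract a plan from an arbitrary procedure, and then bound its cost one level set at a time.

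Write $c=c_{\psi_0}$ and $\eta=\varepsilon/5$. We may take $\varepsilon$ so small that $c+\varepsilon\le1$. We may also take $r\le1$ so small that $C(x,y)\le c(x)+\eta$ in the band $|y-\psi_0(x)|\le r$. For $\psi$ in the ball, the side of a point outside the band is known, so an observation there can be simulated. We may therefore assume that the procedure uses exactly $n$ points $z_i=(x_i,y_i)$, all in the band.

*Step 1: a prior.* By (C₂) there is a subspace of dimension at most $D$, with $n\le D\le n^B$, whose kernel $K_D$ satisfies $(K-K_D)(x,x)\le e^{-8n}$. Let $\psi-\psi_0$ be a centered Gaussian element of this subspace, with covariance $K_0=D^{-2}K_D$. Then $E\|\psi-\psi_0\|^2\le1/D$, so $\psi$ lies in the ball with probability tending to one. It suffices to prove that the success probability, averaged over this prior, tends to zero.

Let $m_i=|\psi(x_i)-y_i|$. Generate the responses by quantile transformation of independent uniform variables. Given these variables and the procedure's randomization, each design point is determined by the sides of the earlier ones. There are thus fewer than $2^n$ possible design points. At each of them $\psi(x)$ has standard deviation at least $n^{-B}$. By a union bound, with probability tending to one,

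$$
e^{-2n}\le m_i\le2\quad\text{for all }i. \tag{5.5}
$$

*Step 2: an auxiliary experiment.* We now let hidden Gaussian measurements decide the side of each design point. With independent standard Normal variables $\xi_{il}$, form

$$
Z_{il}=\psi(x_i)-y_i+e^{-l}\xi_{il},\qquad l=1,2,\dots
$$

Stop at the first $l=l_i$ for which $|Z_{il}|>ne^{-l}$, or at $l=3n$ if that comes first. Put $s_i=1\{Z_{il_i}\ge0\}$, and give the procedure a response drawn from $P_{s_i}^{z_i}$. Define $t_i$ by $t_i^{-2}=\sum_{l\le l_i}e^{2l}$.

Couple this experiment with the original one. Suppose that (5.5) holds in the original experiment and that $|\xi_{il}|\le n$ for all $i\le n$ and $l\le3n$. This event has probability tending to one. On it, each threshold is crossed by step $3n$ and each $s_i$ is correct, so the two experiments agree. Moreover $m_i\le2ne^{-(l_i-1)}$, because the threshold was not crossed at the preceding step, or by (5.5) if $l_i=1$. Hence

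$$
t_i\ge m_i/(6n)\quad\text{for all }i. \tag{5.6}
$$

From now on we work in the auxiliary experiment, whose law we call $P$. The design, the stopping rules and the responses depend on $\psi$ only through the $Z_{il}$. Given all these quantities and the randomization, $\psi$ is therefore Gaussian. Its standard deviation $v(x)$ is the kriging standard deviation for the kernel $K_0$ and the plan $(x_i,t_i)$.

*Step 3: information obtained outside a level set.* Put $b(x)=\eta\lceil c(x)/\eta\rceil+3\eta$, so that $c+3\eta\le b\le c+4\eta$. Let $b_1>\dots>b_J$ be the values of $b$. The number $J$ does not depend on $n$. Define $j(i)$ by $b(x_i)=b_{j(i)}$, and put

$$
S_j=\{i:j(i)\le j\},\qquad T_j=\{i:j(i)>j\}.
$$

Let $I_0$ denote information for the kernel $K_0$ and the tolerances $n^{4j(i)}t_i$. We claim that, for $0\le j<J$, with probability tending to one,

$$
I_0(S_J)-I_0(S_j)\le\sum_{i\in T_j}b(x_i)+2n^{2/3}. \tag{5.7}
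$$

Let $\Sigma$ be the matrix in (5.2) for $S=S_j$, $T=T_j$, the kernel $K_0$ and the original tolerances $t_i$. Inflating the tolerances on $S_j$ replaces it by a matrix no larger than $n^{8j}\Sigma$. On $T_j$ the inflation factor is at least $n^{4j+4}$. Thus, when (5.5) and (5.6) hold, (5.2) and subadditivity of the square root give

$$
e^{I_0(S_J)-I_0(S_j)}\le\Phi:=\sum_{U\subset T_j}(\det\Sigma_U)^{1/2}\prod_{i\in U}\varphi(m_i),
\qquad \varphi(m)=\frac{6}{n^3m}\,1\{e^{-2n}\le m\le2\}.
$$

For each $z$, take the mixture of $P_0^z,P_1^z$ that attains capacity, and mix it with $(P_0^z+P_1^z)/2$, giving the latter weight $\eta$. Call the result $q_z$. For $z=(x,y)$ in the band,

$$
dP_s^z/dq_z\le2/\eta,\qquad \mathrm{KL}(P_s^z\|q_z)\le C(z)+2\eta\le b(x).
$$

Let $Q$ be the law obtained from $P$ by drawing the $i$th response from $q_{z_i}$ whenever $i\in T_j$. This is well defined, because membership of $T_j$ is known before the response is drawn.

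Under $Q$, condition on the randomization, on all responses, and on the $Z_{il}$ with $i\in S_j$ and $l\le l_i$. This fixes all the design points and the matrix $\Sigma$. The only likelihood factors involving $\psi$ come from those $Z_{il}$. Hence $(\psi(x_i))_{i\in T_j}$ is conditionally Gaussian with covariance $\Sigma$. When $\det\Sigma_U>0$, its coordinates in $U$ have density at most $(\det\Sigma_U)^{-1/2}$. Since $\int\varphi(|m|)\,dm\le36/n^2$,

$$
E_Q\Phi\le(1+36/n^2)^n\le2\quad\text{for large }n.
$$

Put $\mathcal L=dP/dQ=\prod_{i\in T_j}(dP_{s_i}^{z_i}/dq_{z_i})(Y_i)$. Then

$$
P(\Phi>e^{n^{2/3}}\mathcal L)=E_Q\big[\mathcal L\,1\{\Phi>e^{n^{2/3}}\mathcal L\}\big]\le2e^{-n^{2/3}}.
$$

Under $P$, the term of $\log\mathcal L$ with index $i\in T_j$ has conditional mean at most $b(x_i)$. Its conditional second moment is bounded, because $u(\log u)^2$ is bounded on $(0,2/\eta]$. By Chebyshev's inequality, $\log\mathcal L\le\sum_{T_j}b(x_i)+n^{2/3}$ with probability tending to one. This proves (5.7).

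*Step 4: the cost of the extracted plan.* Multiply (5.7) by $1/b_{j+1}-1/b_j\ge0$, where $1/b_0=0$, and sum over $j$. Summation by parts yields

$$
\sum_{j=1}^J\frac{I_0(S_j)-I_0(S_{j-1})}{b_j}\le n+O(n^{2/3}). \tag{5.8}
$$

Consider the plan with nodes $x_i$, ordered by level, and tolerances $\tau_i=Dn^{4j(i)}t_i\ge e^{-3n}$. For the kernel $K_D$, its information is $I_0$ and its error $e_D$ is at most $Dn^{4J}\max v$.

Now replace $K_D$ by $K$. The difference is positive semidefinite, with diagonal at most $e^{-8n}$. Each information increases by at most $\frac12\sum_ie^{-8n}/\tau_i^2\le1$. Using the same weights in (3.2), and noting that $\sum|\lambda_i|\le n^{1/2}e^{3n}e_D$, shows that the new error is at most $2e_D+e^{-4n}$.

Since $c+\varepsilon\ge b+\eta\ge(1+\eta)b$, (5.8) shows that the cost of this plan relative to $c+\varepsilon$ is at most $n$ for large $n$. Therefore

$$
\delta_n(c+\varepsilon)\le2Dn^{4J}\max v+e^{-4n}.
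$$

In view of (5.3), $\max v\ge n^{-B}\delta_n(c+\varepsilon)$ with probability tending to one. Given the data of Step 2, $\hat\psi$ is fixed, and at a maximizer of $v$ the value of $\psi$ is Normal with standard deviation $\max v$. The success probability is thus at most $n^Be^{-(\log n)^2}+o(1)$. ∎

**5.4. Proof of Theorem 4.3(a), (b) and (d).** In each case we exhibit a regularly varying function $\Lambda$, of positive index, with two properties as $\ell\to\infty$.

- **(L)** Plans with error at most $e^{-\ell}$ and at most $\ell^B$ nodes cost at least $\{1-o(1)\}\Lambda(\ell)$.
- **(U)** For each $\varepsilon>0$ there are plans with error at most $e^{-\{1-o(1)\}\ell}$, with $o\{\Lambda(\ell)\}$ nodes, and with cost at most $(1+\varepsilon)\Lambda(\ell)$.

Property (U) shows that $n$ is at most a power of $\ell_n(c)$, so that (L) applies. Together they give $\Lambda\{\ell_n(c)\}\sim n$, and inversion gives the stated formula.

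*Part* (a). Here $\Lambda(\ell)=W\ell$. For (U), use a nearly optimal set of $p$ points with tolerance $e^{-\ell}$. The error is $O(e^{-\ell})$, and each $\iota_i\le\ell+1$.

For (L), let $r(t)$ be the dimension of the span of $\{k_x:x\in A_t\}$. Choosing independent elements $k_x$ greedily shows that $W=\int_0^\infty\{p-r(t)\}\,dt$. There are $p-r(t)$ linearly independent functions vanishing on $A_t$. Lemma 5.3(i), with Lebesgue measure, gives $I-I(S_t)\ge\{p-r(t)\}\ell-O(1)$ for each $t$. Now apply Lemma 5.1 and Fatou's lemma.

*Part* (b). Here $\Lambda=\Lambda_0\int_0^1 w$, where

$$
\Lambda_0(\ell)=\int_0^\infty\{\ell-a(\pi s)^\alpha\}_+\,ds=\frac{\alpha\,\ell^{1+1/\alpha}}{\pi(1+\alpha)a^{1/\alpha}} .
$$

Fix $\alpha'\in(\alpha,1)$. For any compact interval there is a Gevrey cutoff $\chi$ that equals 1 on the interval, is supported in any prescribed neighborhood of it, and satisfies $|\mathcal F\chi(\omega)|\le B\exp(-|\omega|^{\alpha'})$. Identify $h\in\mathcal H$ with its extension of least norm. Subadditivity of $|\omega|^\alpha$ and the Cauchy–Schwarz inequality give

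$$
|\mathcal F(\chi h)(\omega)|\le B\|h\|e^{-a|\omega|^\alpha},\qquad \|\chi\cos(\omega\,\cdot+\phi)\|\le Be^{a|\omega|^\alpha}. \tag{5.9}
$$

Consider an interval of length $b$, and let $b'>b$. Expand $\chi h$ in a Fourier series on an interval of length between $b$ and $b'$, and require its first $j$ real coefficients to vanish. By (5.9), we then have $|h|\le\rho_j\|h\|$ on the original interval, where $\rho_j=B\exp\{-a(\pi j/b')^\alpha\}$. This verifies the last part of (C₂) for $\alpha<1$, and for $\alpha\ge1$ by continuous inclusion in $\mathcal H_{a,1/2}$. The other parts of (C₂) are clear. By Lemma 5.3(ii), any $m$ nodes in the interval, with tolerance $e^{-\ell}$, carry information at most

$$
\{1+o(1)\}\,b'\Lambda_0(\ell+\log m). \tag{5.10}
$$

For (U), split $[0,1]$ into finitely many short intervals and treat them in turn. In each, keep adding a node of tolerance $e^{-\ell}$ at a point where the current standard deviation exceeds $\ell e^{-\ell}$. Each node adds information at least $\log\ell$. By (5.10), the process stops after $O\{\Lambda_0(\ell)/\log\ell\}$ nodes. The error is then at most $\ell e^{-\ell}$. By (5.10) again, the cost divided by $\Lambda_0(\ell)$ is asymptotically at most an upper Riemann sum for $\int w$.

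For (L), fix $t$. Take finitely many disjoint closed intervals that nearly exhaust the open set $\{x\in(0,1):w(x)>t\}$. Give them cutoffs with disjoint supports in that set. Multiply each cutoff by the orthonormal trigonometric functions of its interval whose frequencies satisfy $a|\omega|^\alpha\le\ell$. Apply Lemma 5.3(i) to these functions, with $\nu$ equal to Lebesgue measure on the union of the intervals, so that $\Gamma=\mathrm{Id}$. By (5.9),

$$
\liminf\,\{I-I(S_t)\}/\Lambda_0(\ell)\ge\operatorname{Leb}\{w>t\}.
$$

Lemma 5.1 and Fatou's lemma complete this case.

*Part* (d). Put $\gamma=1-1/\alpha$ and $\Lambda(\ell)=(\min w)\,\ell^2/(2\gamma\log\ell)$. The spectral representation and the Cauchy–Schwarz inequality give

$$
\sup|h^{(j)}|/j!\le\rho_j\|h\|,\qquad \rho_j=B^{j+1}j^{-\gamma j}.
$$

For (U), take $k=\lceil2\ell/(\gamma\log\ell)\rceil$ equally spaced nodes, with tolerance $e^{-\ell}$, in a fixed interval on which $w$ is nearly minimal. The Lagrange weights for these nodes are at most $B^k$ on $[0,1]$. Using them in (3.2) bounds the error by $\rho_k+B^ke^{-\ell}=e^{-\{1-o(1)\}\ell}$. By Taylor's theorem, Lemma 5.3(ii) applies with the above $\rho_j$. It gives $I\le\{1+o(1)\}\ell^2/(2\gamma\log\ell)$.

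For (L), take $k=\lfloor\ell/(\gamma\log\ell)\rfloor$. For $1\le j\le k$, let $d_j$ be the distance of $k_{j/k}$ from the span of $k_{1/k},\dots,k_{(j-1)/k}$. Then $d_j^2$ is the integral of $|P(e^{i\omega/k})|^2$ against the spectral density, for some monic polynomial $P$ of degree $j-1$.

On $|\omega|\le k^{1/\alpha}$ the spectral density is at least $e^{-Bk}$. The average of $\log|e^{i\omega/k}-\zeta|$ over this range is at least $-\gamma\log k-B$, uniformly in $\zeta\in\mathbb C$. Jensen's inequality therefore gives $\log d_j\ge-\gamma j\log k-Bk$.

There is a function $h_j$, of norm $1/d_j$, that equals 1 at $j/k$ and vanishes at the earlier points. For the uniform distribution on the $k$ points, these functions have $\det\Gamma=k^{-k}$. Lemma 5.3(i), with $S$ empty, gives

$$
I\ge k\ell-\tfrac12\gamma k^2\log k-O(k^2)\sim\ell^2/(2\gamma\log\ell).
$$

The cost is at least $I\min w$. ∎

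**5.5. Proof of Theorem 4.3(c).** We prove (L) and (U) with $\Lambda(\ell)=\kappa\ell^2$. Proposition 4.5, proved independently below, shows that $0<\kappa<\infty$.

*Step 1: a discrete energy.* The kernel is $K(x,x')=\operatorname{sech}\{\pi(x-x')/4a\}$. For an index set $U$, put

$$
V(U)=\sum_{i<j;\ i,j\in U}G(x_i-x_j),\qquad F(U)=\sum_{i\in U}\log(1/\tau_i)-V(U).
$$

Cauchy's determinant formula gives $\det K_U=e^{-2V(U)}$. By (5.2), $e^{2I(S)}=\sum_{U\subset S}e^{2F(U)}$. Let $F^*(S)=\max_{U\subset S}F(U)$, so that $0\le F^*(S)\le I(S)$.

Take $U\subset S$ with $V(U)<\infty$, and retain each element independently with probability $\frac12$. The mean of $F$ on the retained set is $F(U)/2+V(U)/4$. Therefore

$$
F(U)\le2F^*(S)-\tfrac12V(U),\qquad\text{while}\qquad V(U)\ge G(1)\binom{|U|}2 .
$$

Suppose that $F^*(S)=O(\ell^2)$ and that there are at most $\ell^B$ nodes. Then subsets larger than a suitable multiple of $\ell$ contribute at most 1 to $e^{2I(S)}$. There are $e^{O(\ell\log\ell)}$ other subsets. Hence

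$$
I(S)=F^*(S)+O(\ell\log\ell). \tag{5.11}
$$

A maximizing set $U$ has $V(U)\le2F^*(S)$ and $|U|=O(\ell)$. Let $\mu_U$ put mass $1/\ell$ at each of its nodes. These measures have weakly convergent subsequences. Truncating $G$, and then letting the truncation level increase, shows that along such a subsequence the limit $\nu$ satisfies

$$
\mathcal E(\nu)\le\liminf2V(U)/\ell^2<\infty. \tag{5.12}
$$

*Step 2: proof of* (L). Pass to a subsequence along which the cost divided by $\ell^2$ tends to its lower limit. We may assume that this limit is finite, so that $I=O(\ell^2)$. Let $U^*$ maximize $F$ over all index sets. Passing to a further subsequence, assume that $\mu_{U^*}\to\mu$ weakly.

We first show that $\mu$ is admissible. By Cauchy's formula, the distance of $k_x$ from the span of $\{k_{x_i}:i\in U^*\}$ is $s(x)=\exp\{-\ell\,G\mu_{U^*}(x)\}$. For $i\notin U^*$, the inequality $F(U^*\cup\{i\})\le F(U^*)$ says that $s(x_i)\le\tau_i$.

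If $s(x)>0$, let $h$ be the normalized residual of $k_x$ after projection on that span. Then $\|h\|=1$, $h(x)=s(x)$, and $|h(x_i)|\le s(x_i)\le\tau_i$ for every $i$. By (5.1),

$$
s(x)\le(1+\ell^B)^{1/2}\sigma(x)\le(1+\ell^B)^{1/2}e^{-\ell}.
$$

So $G\mu_{U^*}\ge1-o(1)$ uniformly on $\mathcal X$. Integrate against any continuous density on $\mathcal X$, whose potential is continuous, and pass to the limit. This gives $G\mu\ge1$ almost everywhere on $\mathcal X$.

Now fix $t$, and let $U'$ maximize $F$ over subsets of $S_t$. Cut the line into cells of length $b$. For a collection $\mathcal C$ of cells, let $U(\mathcal C)$ agree with $U'$ in those cells and with $U^*$ elsewhere. Let $e_g$ be the restriction of $\ell(\mu_{U'}-\mu_{U^*})$ to the cell $g$. Since $F$ involves only pairwise interactions,

$$
F\{U(\mathcal C)\}=F(U^*)+\sum_{g\in\mathcal C}f_g-\sum_{g<g';\ g,g'\in\mathcal C}\int Ge_g\,de_{g'},
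$$

where $f_g=F\{U(\{g\})\}-F(U^*)$. By maximality, $f_g\le0$.

Take $\mathcal C$ to contain all cells, and average over a uniform random shift of the cells. Points $x,x'$ fall in different cells with probability $\min(1,|x-x'|/b)$. Thus

$$
F(U^*)-F(U')\ge\tfrac12\ell^2\,\mathcal E_b(\mu_{U^*}-\mu_{U'}),
$$

where $\mathcal E_b$ is the energy for the continuous kernel $G(x)\min(1,|x|/b)$, defined to be zero at $x=0$.

Any weak limit $\nu$ of $\mu_{U'}$ lies in $\mathcal M(A_t)$, by (5.12). Along a subsequence with this limit, $\mathcal E_b(\mu_{U^*}-\mu_{U'})\to\mathcal E_b(\mu-\nu)$. As $b\to0$, the latter tends to $\mathcal E(\mu-\nu)$ by dominated convergence, because $\mu+\nu$ has finite energy. With (5.11), this proves

$$
\liminf\ell^{-2}\{I-I(S_t)\}\ge\tfrac12\Delta(\mu,A_t).
$$

Lemma 5.1 and Fatou's lemma give (L).

*Step 3: proof of* (U). Let $\mu$ be admissible. Dilate it about $\frac12$ by the factor $1+2b$, and convolve it with a smooth probability density on $[-b,b]$. We have $G(\lambda x)\ge G(x)-\log\lambda$ for $\lambda\ge1$. Hence multiplication by a constant $1+O(b)$ produces a measure $\mu'$ whose potential $u=G\mu'$ is continuous and at least 1 on $\mathcal X$. The Fourier formula for the energy shows that $\mathcal E(\mu'-\mu)\to0$ as $b\to0$.

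Contraction in place of dilation gives a second approximation. For any $\varepsilon>0$, each element of $\mathcal M(A_t)$ is a limit in energy of measures that have continuous densities and are supported by $A_{t+\varepsilon}$.

Give a node at $x$ the tolerance $e^{-\ell u(x)}$. Since $G\ge G(1)>0$ on $[-1,1]$, we have $F^*=O(\ell^2)$ for every choice of nodes. Start with a regular grid of $m=\lceil\ell^{3/2}\rceil$ nodes. Then keep adding a node at a point where the current standard deviation exceeds $\ell e^{-\ell}$. Each such node adds information at least $\log\ell$, so by (5.11) the process stops after $O(\ell^2/\log\ell)$ steps. Order all the nodes by decreasing $c$. The resulting plan has $o(\ell^2)$ nodes and error at most $\ell e^{-\ell}$.

For every $\nu$ of finite energy,

$$
\int u\,d\nu-\tfrac12\mathcal E(\nu)=\tfrac12\mathcal E(\mu')-\tfrac12\mathcal E(\mu'-\nu). \tag{5.13}
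$$

Applying (5.11)–(5.13) to weak limits of maximizing sets gives $\limsup I/\ell^2\le\frac12\mathcal E(\mu')$.

Next let $\nu$ have a continuous density $f$ and be supported by $A_{t+\varepsilon}$. Select the grid nodes independently, with probabilities $\ell f(x_i)/m$. The mean of $F/\ell^2$ on the selected set is a Riemann sum for the left side of (5.13), with the diagonal omitted. It converges because $G$ is integrable and is monotone on each side of zero. Since $I(S_{t+\varepsilon})\ge F^*(S_{t+\varepsilon})$, we obtain

$$
\limsup\ell^{-2}\{I-I(S_{t+\varepsilon})\}\le\tfrac12\Delta(\mu',A_t).
$$

The quantities $\ell^{-2}\{I-I(S_t)\}$ are uniformly bounded, and vanish for $t\ge\max w$. By Lemma 5.1 and the reverse Fatou lemma, the cost is at most

$$
\tfrac12\ell^2\Big\{\varepsilon\,\mathcal E(\mu')+\int_0^{\max w}\Delta(\mu',A_t)\,dt+o(1)\Big\}.
$$

Finally, $|\Delta(\mu',A)^{1/2}-\Delta(\mu,A)^{1/2}|\le\mathcal E(\mu'-\mu)^{1/2}$ for every $A$. Taking $\varepsilon$ and $b$ small, and $\mu$ nearly optimal, proves (U). ∎

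**5.6. Proof of Proposition 4.5.** Write $\pi_t=\mu_{\mathcal X}-\mu_{A_t}$. Both its mass and its energy equal $\operatorname{cap}\mathcal X-\operatorname{cap}A_t$. Taking $\mu=\mu_{\mathcal X}$ and $\nu=\mu_{A_t}$ in (4.1) gives the upper bound.

For $\nu\in\mathcal M(A_t)$ we have $\int G\pi_t\,d\nu=0$. Expanding $\mathcal E(\mu-\nu-\pi_t)\ge0$ therefore gives

$$
\Delta(\mu,A_t)\ge2\int G\mu\,d\pi_t-\mathcal E(\pi_t).
$$

Under the stated condition, $\int_0^{w_+}\pi_t\,dt$ is a nonnegative measure. It is at most $w_+\mu_{\mathcal X}$, and so is absolutely continuous. Integrating the last display over $t$, and using $G\mu\ge1$ almost everywhere, proves equality in the upper bound.

For admissible $\mu$ we have $\int G\mu\,d\mu_{\mathcal X}\ge\operatorname{cap}\mathcal X$, and hence $\mathcal E(\mu)\ge\operatorname{cap}\mathcal X+\mathcal E(\mu-\mu_{\mathcal X})$. Thus, for any $t\ge w_-$,

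$$
\int_0^\infty\Delta(\mu,A_s)\,ds\ge w_-\operatorname{cap}\mathcal X+w_-\,\mathcal E(\mu-\mu_{\mathcal X})+(t-w_-)\,\Delta(\mu,A_t).
$$

This proves the lower bound. If $w_-<t<w_+$, then $\Delta(\mu_{\mathcal X},A_t)>0$, as one sees by testing against a smooth bump supported in $\mathcal X\setminus A_t$. By the triangle inequality for $\mathcal E^{1/2}$, the sum of the last two terms in the display is then bounded away from zero, uniformly in $\mu$. ∎
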